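# A Short Analysis of Gradient-free Learning in Games with Delayed Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Héliou, Mertikopoulos and Zhou (2020) proposed GOLD, a learning policy for agents who observe only their own rewards, and only after a possibly unbounded delay. Their main results are a regret bound and almost sure convergence to Nash equilibrium in diagonally strictly concave games. We give short, self-contained proofs of both. We add the pending updates to the iterate and measure the distance of this sum from an interior point of the action space. That distance obeys the usual inequality for projected gradient ascent without delays. In games, the same kind of shift also removes the noise, so the only limit theorem needed is the convergence of an $L^2$-bounded martingale. The argument allows delays that differ across players and depend on their actions, admits a wider range of parameters, and removes the logarithmic factor from the regret bound.

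## 1. Introduction

A bidder in an advertising auction usually places many new bids before learning what an earlier one was worth. When the answer comes, it is a single number, and it reflects the behavior of competitors who have since moved on. A learning rule for such a market must therefore work with gradient estimates that are both noisy and out of date.

**Context.** The GOLD policy of Héliou, Mertikopoulos and Zhou (2020), henceforth HMZ, turns each reward into a gradient estimate, stores the estimates in a queue, and spends at most one per round. Their analysis follows each estimate to the round in which it is spent. It bounds the estimate's age, telescopes the gradient over the intervening rounds, and controls three error series. Convergence then takes two further stages: a supermartingale shows that the distance to equilibrium has a limit, and a martingale law of large numbers produces a subsequence converging to equilibrium.

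This route has a delicate step. By the time an estimate is spent, its random direction may have influenced the other players, and through them the current iterate. It can no longer be treated as a fresh sample. (As printed, the filtration in Eq. (19) of HMZ already contains this direction, and their bias computation is written for delays common to all players.) This raises a question: *can GOLD be analyzed without asking when any particular estimate is spent?*

**Our contributions.** We show that it can. Both guarantees follow from one consequence of the nonexpansiveness of projections (Lemma 1): a small telescoping perturbation of the updates can be absorbed into the iterate, provided the benchmark lies slightly inside the action space.

Up to a small bias, the delays are such a perturbation, and its size is controlled by the *number* of pending estimates. This reduces the regret bound to the calculation without delays. In games, the noise telescopes as well, and what remains is a deterministic descent argument. We need no bound on the age of an estimate, no comparison of old and current gradients, and no summability of the delay or bias errors. The supermartingale and subsequence stages also disappear.

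**Related work.** Convergence without delays is due to Bravo et al. (2018). The closest later result we know is that of Huang and Hu (2023), who combine the same queue with a different estimator and mirror descent. They also track the age of each estimate. They assume that delays are either bounded or common to all players, and leave growing, player-dependent delays for future work. Theorem 2 covers that case for GOLD.

For other algorithms, Bistritz et al. (2022), Wan et al. (2024) and Ryabchenko et al. (2026) obtain regret bounds with a better dependence on delays fixed in advance. We do not improve on those rates. Bistritz et al. and, with exact gradients, Esposito et al. (2026) also give equilibrium guarantees for time-averaged play.

Our ingredients have clear precedents. Adding pending updates to the iterate is the *virtual iterate* method of asynchronous optimization, usually applied without constraints (Mania et al., 2017; Stich and Karimireddy, 2020; Koloskova et al., 2022; Mishchenko et al., 2022). Arguing path by path once a noise series converges goes back at least to Kushner and Clark (1978), and absorbing the tail of that series is a classical device in stochastic approximation. Borowski and Miasojedow (2025) give a recent treatment of projected schemes by the ODE method. Moving the benchmark inward comes from Flaxman et al. (2005), and the descent argument that ends our proof is standard. Our contribution is to use the inward move to carry both shifts through the projection in GOLD.

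## 2. The model

### 2.1. The general framework

Let $\mathcal X\subset\mathbb R^n$ be compact and convex. Round $t=1,2,\dots$ proceeds as follows.

- The agent plays $\hat X_t\in\mathcal X$ and earns $\hat u_t=u_t(\hat X_t)$.
- This reward is reported in round $t+d_t$, where $d_t\ge0$ is an integer.
- The agent receives the rewards of the rounds in $\mathcal R_t=\{s:s+d_s=t\}$.

We write $V_t=\nabla u_t$ and $\bar d_t=\max_{s\le t}d_s$.

**Assumption 1.** The functions $u_t$ are concave. Uniformly in $t$, we have $|u_t|\le M$ and $\|V_t\|\le V_*$, and $V_t$ is $\beta$-Lipschitz.

**Assumption 2.** There is some $\alpha<1$ such that $d_t=o(t^\alpha)$.

These are the assumptions of HMZ, where the bound $M$ enters through the constants. Payoff functions and delays may react to past play. In that case, both assumptions are understood uniformly over realizations.

### 2.2. Multi-agent considerations

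In a game, player $i\in\{1,\dots,N\}$ has a compact convex action space $\mathcal X^i\subset\mathbb R^{n^i}$, delays $d_t^i$, and a payoff function $u^i$ on $\mathcal X=\prod_i\mathcal X^i$. Each $u^i$ is Lipschitz and is concave in $x^i$. The individual gradient $V^i=\nabla_{x^i}u^i$ is Lipschitz on $\mathcal X$. Player $i$ earns $u^i(\hat X_t)$ in round $t$. Symbols without a player index denote profiles, as in $V=(V^i)_i$.

### 2.3. Regret and equilibrium

The mean regret of a single agent is
$$
\overline{\mathrm{Reg}}(T)=\max_{x\in\mathcal X}\ \mathbb E\sum_{t=1}^T\big[u_t(x)-u_t(\hat X_t)\big].
$$

A profile $x_*$ is a Nash equilibrium if each $x_*^i$ maximizes $u^i(\,\cdot\,;x_*^{-i})$. The game is *diagonally strictly concave* if there are weights $\lambda^i>0$ such that
$$
\sum_i\lambda^i\langle V^i(\tilde x)-V^i(x),\tilde x^i-x^i\rangle<0\qquad\text{whenever }\tilde x\ne x. \tag{DSC}
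$$
Such a game has exactly one Nash equilibrium (Rosen, 1965). First-order optimality gives $\langle V^i(x_*),x^i-x_*^i\rangle\le0$ for every $i$, so (DSC) implies
$$
\sum_i\lambda^i\langle V^i(x),x^i-x_*^i\rangle<0\qquad\text{for all }x\in\mathcal X\setminus\{x_*\}. \tag{1}
$$

## 3. The GOLD algorithm

We recall the policy for one agent. It uses a ball $\mathbb B_r(p)\subseteq\mathcal X$ with $r>0$. By convexity,
$$
\mathbb B_{\varepsilon r}\big(x+\varepsilon(p-x)\big)\subseteq\mathcal X\qquad\text{for all }x\in\mathcal X,\ \varepsilon\in[0,1]. \tag{2}
$$
Throughout, the step-size and sampling radius are
$$
\gamma_t=\gamma/t^c,\qquad \delta_t=\delta/t^b,\qquad\text{where }\gamma>0,\quad 0<\delta\le r,\quad b>0,\quad 0<c\le1.
$$

### 3.1. Delays

In round $t$, the indices in $\mathcal R_t$ join an initially empty pool. If the pool is then nonempty, its smallest element $q_t$ is dequeued. We let $\mathcal U_t$ be the set of rounds $s<t$ that have not been dequeued when round $t$ begins, whether or not their rewards have arrived.

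### 3.2. Payoff-based gradient estimation

The agent keeps a pivot $X_t\in\mathcal X$, draws $Z_t$ uniformly from the unit sphere, and plays
$$
\hat X_t=X_t+\frac{\delta_t}{r}(p-X_t)+\delta_tZ_t.
$$
This action is feasible by (2), and $\hat X_t-X_t=O(t^{-b})$. The estimate *generated* in round $t$ is
$$
g_t=\frac n{\delta_t}\,\hat u_tZ_t.
$$

Let $\mathcal F_t$ be the history just before the directions of round $t$ are drawn. It determines $X_t$, $\mathcal U_t$, $g_1,\dots,g_{t-1}$ and, for a single agent, $u_t$. The new directions are independent of $\mathcal F_t$ and of one another.

### 3.3. Learning with delayed, payoff-based feedback

The estimate *spent* in round $t$ is $\hat V_t=g_{q_t}$, or $\hat V_t=0$ if nothing is dequeued. With $\Pi$ the Euclidean projection onto $\mathcal X$, the update is
$$
X_{t+1}=\Pi(X_t+\gamma_t\hat V_t). \tag{GOLD}
$$

## 4. Analysis and guarantees

### 4.1. Statement and discussion of main results

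**Theorem 1.** *Under Assumptions 1 and 2, an agent who runs (GOLD) with $b=\min\{1/4,(1-\alpha)/3\}$ and $c=\max\{3/4,(2+\alpha)/3\}$ has*
$$
\overline{\mathrm{Reg}}(T)=O\big(T^{3/4}+T^{2/3+\alpha/3}\big).
$$

**Theorem 2.** *Suppose that all players of a game satisfying (DSC) run (GOLD). If*
$$
c-b>1/2\qquad\text{and}\qquad d_t^i=o(t^{c-b})\ \text{ almost surely for every }i, \tag{3}
$$
*then $\hat X_t\to x_*$ with probability $1$. In particular, this holds under Assumption 2 whenever*
$$
2c-b>1+\alpha,\qquad b+c>1,\qquad 2c-2b>1. \tag{4}
$$

Theorem 1 is Theorem 1 of HMZ without the logarithmic factor. The last sentence of Theorem 2 is their Theorem 2. It follows from the first part because (4) gives $c-b>1/2$ and $c-b>\alpha+1-c\ge\alpha$.

*Remark.* The parameter ranges in Section 3 lose nothing. The bound $\delta\le r$ is what makes the actions feasible, and $b>0$ follows from (4) when $c\le1$. The condition $c\le1$ is not printed in the theorem of HMZ, but it appears in their Figure 2 and their proof uses it.

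It is also necessary. Without delays, expanding the square in (GOLD) and using Lemma 2 below gives
$$
\mathbb E\|X_t-X_1\|^2=O\Big(\sum\nolimits_{s<t}\big(\gamma_s+\gamma_s^2/\delta_s^2\big)\Big).
$$
If $c>1$ and (4) holds, this bound is uniformly small for small $\gamma$. A run with $X_1\neq x_*$ then cannot converge to $x_*$ almost surely.

### 4.2. Analysis and sketch of proof

We state the three lemmas we need and explain how they combine. The appendices contain complete proofs. The first lemma is deterministic, and it holds for any inner product for which $\Pi$ is the nearest-point projection.

**Lemma 1.** *Suppose that $\gamma_t\hat V_t=\gamma_th_t+e_t-e_{t+1}$ for some sequences of vectors $h_t,e_t$, and put $Y_t=X_t+e_t$. If $z-e_{t+1}\in\mathcal X$, then*
$$
\|Y_{t+1}-z\|^2\le\|Y_t-z\|^2+2\gamma_t\langle h_t,Y_t-z\rangle+\gamma_t^2\|h_t\|^2. \tag{5}
$$

The second is the standard property of the one-point estimator (Spall, 1997; Flaxman et al., 2005; Bravo et al., 2018). It concerns the round in which an estimate is generated, so delays play no role.

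**Lemma 2.** *Let $v_t=\mathbb E[g_t\mid\mathcal F_t]$. With deterministic implied constants, $g_t=O(t^b)$ and $v_t=V_t(X_t)+O(t^{-b})$. In a game, the same holds with $V$ in place of $V_t$.*

**Delay analysis.** Define each agent's *backlog* as
$$
B_t=\gamma_t\sum_{s\in\mathcal U_t}g_s.
$$
The agent need not know $B_t$, but it is $\mathcal F_t$-measurable. It converts the spent estimate into the generated one.

**Lemma 3.** *For each agent, $\|B_t\|=O(\bar d_t\,t^{b-c})$ with a deterministic implied constant, and*
$$
\gamma_t\hat V_t=\gamma_t(g_t+\rho_t)+B_t-B_{t+1},\qquad\text{where }\|\rho_t\|\le\|B_{t+1}\|/\gamma. \tag{6}
$$

**Regret analysis.** We apply Lemma 1 with $e_t=B_t$. For the exponents of Theorem 1, the backlog is $O(t^{-b})$, the same order as the bias. Moving the benchmark inward by this amount leaves the calculation of Zinkevich (2003), with an error of $O(t^{-b})$ per round.

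**Game-theoretic analysis.** We apply Lemma 1 with $e_t=B_t+\sum_{s\ge t}\gamma_s(g_s-v_s)$. The two conditions in (3) make the two parts of $e_t$ vanish, and $h_t=V(X_t)+o(1)$. For an interior point $z$ close to $x_*$, inequality (5) then drives $Y_t$ near $x_*$ and keeps it there.

## 5. Concluding remarks

The proofs use only one property of the queue: it serves one estimate whenever it is nonempty. Both theorems therefore hold for any order of service. Likewise, (DSC) enters the convergence proof only through (1), a weighted form of the variational stability condition of Mertikopoulos and Zhou (2019).

Lemma 1 does rely on the translation invariance of the distance. We leave open whether there is an equally short argument for mirror descent with a general Bregman divergence.

## Appendix A. Auxiliary results

*Proof of Lemma 1.* Projection onto $\mathcal X$ does not increase the distance to the point $z-e_{t+1}\in\mathcal X$. Hence
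$$
\|Y_{t+1}-z\|=\|X_{t+1}-(z-e_{t+1})\|\le\|X_t+\gamma_t\hat V_t+e_{t+1}-z\|=\|Y_t-z+\gamma_th_t\|.
$$
Squaring gives (5). ∎

*Proof of Lemma 2.* The first claim follows from $\|g_t\|\le nM/\delta_t$.

For the second, put $y=X_t+(\delta_t/r)(p-X_t)$. The ball $\mathbb B=\mathbb B_{\delta_t}(y)$ lies in $\mathcal X$ by (2), and its surface-to-volume ratio is $n/\delta_t$. The divergence theorem gives
$$
v_t=\frac n{\delta_t}\,\mathbb E\big[u_t(y+\delta_tZ_t)Z_t\mid\mathcal F_t\big]=\frac1{\operatorname{vol}\mathbb B}\int_{\mathbb B}V_t(w)\,dw.
$$
Thus $v_t$ is an average of values of the Lipschitz map $V_t$ at points within $O(\delta_t)$ of $X_t$, which proves the claim.

In a game, condition also on the opponents' directions and apply the same identity to $u^i(\,\cdot\,;\hat X_t^{-i})$. Averaging over those directions shows that $v_t^i$ is an average of values of $V^i$ at profiles within $O(\delta_t)$ of $X_t$. ∎

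## Appendix B. Properties of the pooling strategy

*Proof of Lemma 3.* We first prove the count $|\mathcal U_t|\le\bar d_t$, also noted by HMZ, by induction from $\mathcal U_1=\varnothing$. If an index is dequeued in round $t$, then $|\mathcal U_{t+1}|=|\mathcal U_t|$. Otherwise the pool is empty, so every $s\in\mathcal U_{t+1}$ has $s+d_s>t$ and hence $t-\bar d_t<s\le t$. In both cases $|\mathcal U_{t+1}|\le\bar d_t\le\bar d_{t+1}$.

Since $\|g_s\|\le nM/\delta_t$ for $s\le t$, we obtain $\|B_t\|\le nM\bar d_t\gamma_t/\delta_t=O(\bar d_t\,t^{b-c})$.

In round $t$, the sum of the pending estimates gains $g_t$ and loses $\hat V_t$, so
$$
B_{t+1}/\gamma_{t+1}=B_t/\gamma_t+g_t-\hat V_t.
$$
Multiplying by $\gamma_t$ gives (6) with $\rho_t=(1/\gamma_t-1/\gamma_{t+1})B_{t+1}$. The bound on $\rho_t$ holds because $(t+1)^c-t^c\le1$. ∎

## Appendix C. Regret analysis

*Proof of Theorem 1.* We may assume $\alpha\ge0$, since raising a negative $\alpha$ to $0$ changes neither $b$ nor $c$. The exponents satisfy
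$$
b+c=1,\qquad 3b\le c,\qquad \alpha+2b\le c.
$$
Fix a benchmark $x\in\mathcal X$. All constants below are deterministic and independent of $x$.

Since $\bar d_t=O(t^\alpha)$, Lemma 3 gives $B_t=O(t^{-b})$ and $\rho_t=O(t^{-b})$. Choose $K$ so that $\varepsilon_t=Kt^{-b}$ satisfies $\|B_t\|\le r\varepsilon_t$ for all $t$, and choose $t_0$ with $\varepsilon_{t_0}\le1$. For $t\ge t_0$, define the bounded sequences
$$
z_t=x+\varepsilon_t(p-x),\qquad Y_t=X_t+B_t,\qquad D_t=\tfrac12\|Y_t-z_t\|^2.
$$

By (2), we have $z_t-B_{t+1}\in\mathcal X$. By (6), Lemma 1 therefore applies with $e_t=B_t$, $h_t=g_t+\rho_t$ and $z=z_t$. Here $\gamma_t\|h_t\|^2=O(t^{2b-c})=O(t^{-b})$. Replacing $z_t$ by $z_{t+1}$ on the left of (5) costs $O(\varepsilon_t-\varepsilon_{t+1})=O(t^{-1-b})=O(\gamma_tt^{-b})$. Hence
$$
\langle g_t,z_t-Y_t\rangle\le\frac{D_t-D_{t+1}}{\gamma_t}+O(t^{-b}). \tag{7}
$$

The vector $z_t-Y_t$ is $\mathcal F_t$-measurable and equals $x-X_t+O(t^{-b})$. By Lemma 2, concavity and Lipschitz continuity,
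$$
\mathbb E\langle g_t,z_t-Y_t\rangle=\mathbb E\langle V_t(X_t),x-X_t\rangle+O(t^{-b})\ge\mathbb E\big[u_t(x)-u_t(\hat X_t)\big]-O(t^{-b}).
$$
Since $1/\gamma_t$ increases, summation by parts gives $\sum_{t=t_0}^T(D_t-D_{t+1})/\gamma_t\le(\sup_tD_t)/\gamma_T$. The rounds before $t_0$ contribute at most $2Mt_0$ to the regret. Taking expectations in (7) and summing, we conclude that
$$
\overline{\mathrm{Reg}}(T)=O\big(T^c+T^{1-b}\big)=O(T^c).\qquad∎
$$

## Appendix D. Convergence to Nash equilibrium

*Proof of Theorem 2.* Equip profiles with the inner product $\langle x,y\rangle=\sum_i\lambda^i\langle x^i,y^i\rangle$ and its norm. Since $\mathcal X$ is a product, projecting player by player is the nearest-point projection for this norm. Thus Lemma 1 applies to profiles.

**Step 1: absorbing the delays and the noise.** The martingale differences $\gamma_t(g_t-v_t)$ are $O(t^{b-c})$, and $2c-2b>1$. Their partial sums are therefore bounded in $L^2$, so they converge almost surely by the martingale convergence theorem (Hall and Heyde, 1980).

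Fix a realization on which this series converges and the delay bound in (3) holds. The rest of the proof is deterministic.

Since $t^{c-b}$ increases to infinity, we also have $\bar d_t^i=o(t^{c-b})$. Lemma 3 then gives $B_t\to0$ and $\rho_t\to0$. Set
$$
e_t=B_t+\sum_{s\ge t}\gamma_s(g_s-v_s),\qquad h_t=v_t+\rho_t,\qquad Y_t=X_t+e_t.
$$
By (6) and Lemma 2,
$$
\gamma_t\hat V_t=\gamma_th_t+e_t-e_{t+1},\qquad e_t\to0,\qquad h_t=V(X_t)+o(1). \tag{8}
$$

**Step 2: descent.** Fix $\varepsilon>0$. There exist $m>0$ and an interior point $z$ of $\mathcal X$, with $\|z-x_*\|\le\varepsilon$, such that
$$
\langle V(x),x-z\rangle\le-m\qquad\text{for all }x\in\mathcal X\text{ with }\|x-x_*\|\ge\varepsilon. \tag{9}
$$
Indeed, (1) and compactness give an $m>0$ with $\langle V(x),x-x_*\rangle\le-2m$ for these $x$. As $V$ is bounded, every $z$ close enough to $x_*$ satisfies (9), and by (2) we can take it to be interior.

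Let $a_t=\|Y_t-z\|$. For all large $t$, we have $z-e_{t+1}\in\mathcal X$, so Lemma 1 and (8) yield
$$
a_{t+1}^2\le a_t^2+2\gamma_t\big[\langle V(X_t),X_t-z\rangle+o(1)\big].
$$
Also, $a_t$ differs from $\|X_t-x_*\|$ by at most $2\varepsilon$ once $\|e_t\|\le\varepsilon$. Hence there is a $t_1$ such that, for all $t\ge t_1$:

- if $a_t\ge3\varepsilon$, then $a_{t+1}^2\le a_t^2-m\gamma_t$, by (9);
- if $a_t<3\varepsilon$, then $a_{t+1}\le4\varepsilon$, because $\gamma_t\to0$.

Since $\sum_t\gamma_t=\infty$, the second case occurs at some $t\ge t_1$. From then on, both cases preserve the inequality $a_t\le4\varepsilon$. Thus $\limsup_t\|X_t-x_*\|\le6\varepsilon$.

As $\varepsilon$ was arbitrary, $X_t\to x_*$. Finally, $\hat X_t-X_t=O(t^{-b})$, so $\hat X_t\to x_*$. ∎
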